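# A Low-Backlog MAC for Arbitrary Traffic: Asymptotically Minimax Deterministic Scheduling with $k$ Polls per Slot

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ collocated nodes that share a slotted channel, with error-free carrier sensing and no control packets. Minislots at the head of each slot allow $k$ queues to be polled, and the first to answer takes the slot. We ask how much extra backlog decentralization costs when nothing is assumed about the arrivals. The benchmark is a centralized server of speed $\rho<1$. Equivalently, we seek the buffer space needed beyond the burst size for leaky-bucket traffic of rate $\rho$.

For fixed $k$ and $\rho$, we show that the least worst-case excess over all deterministic protocols with $k$ polls per slot is
$$N\bigl(1-(1-\rho)^{1/k}\bigr)+O\bigl(\sqrt{N\log N}\bigr).$$
It is attained with $k$ minislots and one header bit. A simpler protocol, which does not know $\rho$, polls evenly spaced quantiles of the time since last poll. Its excess is at most $\lceil N/k\rceil(1+\ln\frac{2k}{1-\rho})$. When $1\ll\ln k\ll\ln\frac1{1-\rho}\ll k\ll N$, this is asymptotically optimal among all deterministic protocols with $k$ minislots, even those that use collisions. Finally, with shared randomness and arrivals fixed in advance, the excess over the full-speed centralized scheduler is $O(N/k)$ with high probability, plus a term polylogarithmic in $k$ and the horizon.

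## I. Introduction

Industrial sensor networks need small queues, but their nodes cannot afford to report queue lengths to a scheduler. A centralized scheduler never wastes a slot while a packet is waiting. A distributed medium access control (MAC) protocol must first find the packet. Carrier sensing helps, because one short minislot reveals whether a polled node has begun to transmit. With $N-1$ minislots per slot every node can be offered every slot [3], but this overhead is too large in a big network.

Hybrid protocols therefore use only a few minislots. ZMAC [2] polls the owner of a TDMA slot and then opens the slot to contention. Mohan, Chattopadhyay, Vatsa and Kumar [1] gave this design a basis in stochastic control. For one polling minislot and independent Bernoulli arrivals of equal rates, their optimal policy serves a queue to exhaustion and then switches to the queue that has gone longest without service. Their protocol, QZMAC, builds on this rule. They leave the case of several polling minislots open, and list Markovian arrivals as future work.

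Sensor traffic can be periodic, bursty and correlated across nodes, so guarantees for every arrival sequence are desirable. Such guarantees are known for the channel without minislots. Round robin has an excess backlog of at most $2\rho N/(1-\rho)$ at rate $\rho$ [5]. At rate one the optimal excess is $\Theta(N^2)$ [4], and an additive $O(N^2)$ is possible for unrestricted arrivals [6].

The question that remains is what a given number of minislots is worth in the worst case, and which queues they should poll. We determine the value of $k$ polls, including its leading constant. To our knowledge, it was not previously known.

### A. Our Contributions

Write $\varepsilon=1-\rho$. All results assume error-free sensing and that empty nodes are silent.

- We prove that every deterministic protocol with $k$ polls per slot has a worst-case excess of at least about $N(1-\varepsilon^{1/k})$, whatever its packet headers carry. A similar bound holds for all deterministic protocols with $k$ minislots (Thm. 1).
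- We design a protocol, **BPMAC**, that knows $\rho$ and meets the first bound as $N\to\infty$ (Thm. 3 and Cor. 4). Holding the excess to a fixed fraction of $N$ thus takes order $\ln(1/\varepsilon)$ polls. Polling the longest-neglected queues first takes at least order $1/\varepsilon$ (Prop. 5).
- We design a parameter-free protocol, **QPMAC**, whose guarantee holds for all $\rho$ at once (Thm. 6). It is asymptotically optimal in the regime of Cor. 7, and it gives a mean backlog bound for arbitrary random traffic (Cor. 8).
- For arrivals fixed in advance, we show that a random ordering of the nodes keeps the backlog within $O(N/k)$ of the centralized one, up to a term polylogarithmic in $k$ and the horizon (Thm. 9).

Our criterion is worst-case total backlog. We do not solve the Markov decision process of [1], and we do not bound the delay of individual packets.

## II. Slot Structure and System Processes

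The $N$ queues start empty, and slots are numbered $t=1,2,\dots$. Any number of packets may arrive at any node at the start of a slot. Let $A(u,t]$ be the total number of arrivals in slots $u+1,\dots,t$. Let $Q(t)$ be the total backlog in slot $t$ after its arrivals, and $D(t)\in\{0,1\}$ the number of packets delivered. Then
$$Q(t+1)=Q(t)-D(t)+A(t,t+1],\qquad Q(0)=D(0)=0 .$$
A slot $t\ge1$ is *wasted* if $D(t)=0$.

**Minislots.** With $K-1$ minislots there are $K$ instants at which a transmission can start. We call them *levels* $1,\dots,K$. Each nonempty node chooses a level or stays silent. The nodes at the smallest chosen level transmit, and the others sense them and defer. A packet is delivered if exactly one node transmits.

**Information Structure.** After each slot, all nodes know the smallest chosen level and whether there was a collision. They also know the sender and header of a delivered packet. A collision reveals nothing further. This record is the *common history*. In a *deterministic protocol*, each node's choices and headers are functions of its own arrivals so far and the common history.

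A protocol is *collision-free* if no arrival sequence causes a collision. A *$k$-poll protocol* uses the common history to assign each level to at most one node, and nodes use only their assigned levels. In each slot, at most $k$ levels go to nodes that could be empty given that history. Levels given to nodes known to be nonempty are not counted. We assume $1\le k\le N$.

**Centralized vs Distributed Scheduling.** A centralized work-conserving server of speed $\rho\in(0,1]$ has backlog
$$C_\rho(t)=\max_{0\le u<t}\{A(u,t]-\rho(t-u-1)\}. \tag{1}$$
The full-knowledge scheduler of [1] has backlog $C_1$. Put $G(t)=Q(t)-C_\rho(t)$. The *excess* of a protocol is the supremum of $G(t)$ over all arrival sequences and all $t$.

Traffic is $(\sigma,\rho)$-constrained [7] if any $n\ge1$ consecutive slots bring at most $\sigma+\rho(n-1)$ packets, that is, if $C_\rho\le\sigma$ always. The excess is the least $R$ such that $Q\le\sigma+R$ for every $\sigma$ and all such traffic. Indeed, a large final burst in slot $t$ makes $C_\rho$ peak there without changing $G(t)$.

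We will use two consequences of (1). First, $G(1)=0$ and $G(t+1)\le G(t)+\rho-D(t)$. Hence, for $g\ge0$,
$$G\le g\text{ in all wasted slots before }t\ \Longrightarrow\ G(t)\le g+1 . \tag{2}$$
Second, let $Z(s)$ be the number of wasted slots among $1,\dots,s$, minus $\varepsilon s$. Then
$$G(s+1)=\min_{0\le u\le s}\{Q(u)-D(u)+Z(s)-Z(u)\}.$$
So, if $s$ is the first slot with $Z(s)\ge N$,
$$G(s+1)\ge\min\Bigl\{N,\ \min_{1\le u\le s}Q(u)-1\Bigr\}. \tag{3}$$

## III. Minimax Multiqueue Scheduling with Common Information

### A. Our Approach

Suppose each queue holds a packet with probability $p$. Then $k$ polls all fail with probability $(1-p)^k$, and the channel keeps up with rate $\rho$ only if this is at most $\varepsilon$. This suggests a backlog of $N(1-\varepsilon^{1/k})$.

We first show that the traffic can force this backlog. We then show that no traffic can force appreciably more. Matching a random opponent with an exponential potential is an idea of Erdős and Selfridge [8], and our weights resemble those used for prediction with experts [9]. Here the "experts" are past polls, each of which can certify that the current backlog is small.

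### B. A Lower Bound for Deterministic Protocols

**Theorem 1.** *Let $\rho\in(0,1)$ and consider a deterministic protocol. Set*

- *$(n,\kappa)=(k,1)$ if it is a $k$-poll protocol;*
- *$(n,\kappa)=(K,1)$ if it is collision-free and has $K$ levels;*
- *$(n,\kappa)=(K,3)$ if it is any protocol with $K$ levels.*

*Suppose $\kappa\varepsilon<1$, and put $\varphi=1-(\kappa\varepsilon)^{1/n}$. Then, for some arrival sequence and some $t\le 3N^2/\varepsilon+1$,*
$$G(t)\ge N\varphi-\sqrt{2N\varphi\ln(9N^2/\varepsilon)}-2 .$$

*Proof Sketch.* Whenever a node is seen to be empty, it receives a packet in the next slot with probability close to $\varphi$. The backlog stays near $N\varphi$ or above, while slots are wasted at a rate just over $\varepsilon$. The full proof is in Appendix A. ∎

### C. Polling with a Standby List

All our protocols use the following mechanism, adapted from the secondary user and end-of-transmission bit of EZMAC [1]. Each packet carries one bit that says whether its sender has more packets. The nodes keep a common *standby list* of nodes known to be nonempty. A node is *hidden* if it is nonempty and not on this list.

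In each slot, levels $1,\dots,k$ poll up to $k$ distinct nodes. A polled node chooses its level if and only if it is hidden. The first such node *answers* by sending a packet, and it joins the list if it has more. If no poll is answered, the slot is *unanswered*. In that case the head of the list, if there is one, transmits at level $k+1$. It leaves the list if that was its last packet.

This is a $k$-poll protocol with $k$ minislots. A slot is wasted only if it is unanswered and the list is empty.

A poll, and the node polled, are *reached* if no earlier poll in the slot is answered. A reached node is not hidden at the end of that slot. Since nodes leave the list only when empty, we have the following property.

> **(P)** If a node is not hidden at the end of slot $u$ but is hidden in slot $t>u$, then all its packets in slot $t$ arrived after slot $u$.

We regard all nodes as reached, one after another, in slot $0$. The *recency order* sorts the nodes by their last reached poll, with the most recent in position $1$. It plays the role of the time-since-last-service vector in [1].

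Let $e$ be a reached poll in slot $u$. For $t>u$, let $S_e(t)$ be the set of nodes reached at $e$ or later, before slot $t$. These nodes occupy positions $1,\dots,|S_e(t)|$. Let $c_e(t)$ count the slots $s$ with $u<s<t$ that are not answered by a member of $S_e(s)$. Define the *charge* of $e$ by
$$g_e(t)=c_e(t)-\varepsilon(t-u-1).$$
The charge starts at $0$ and falls by $\varepsilon$ in every slot. It also rises by $1$ if the slot is unanswered, or is answered from a position beyond $|S_e|$.

**Lemma 2.** *If slot $t$ is wasted and $S_e(t)$ contains every node, then $G(t)\le g_e(t)$.*

*Proof.* The list is empty, so by (P) every packet present in slot $t$ arrived after slot $u$. By (P) again, each of the $t-u-1-c_e(t)$ slots answered by a member of $S_e$ delivered a packet that arrived after slot $u$. Hence
$$Q(t)\le A(u,t]-(t-u-1)+c_e(t).$$
Subtract $C_\rho(t)\ge A(u,t]-\rho(t-u-1)$. ∎

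**Implication for a Distributed Scheduler.** Charges depend only on the common history. It is enough to keep the charge of the least recent node's last reached poll small.

### D. Asymptotic Optimality of Budgeted Polling

Fix $\rho,\eta\in(0,1)$, and set
$$q=1-\bigl((1-\eta)\varepsilon\bigr)^{1/k},\qquad a=\eta q,\qquad b=\eta(1-q),$$
$$\theta=\frac{1+b}{1-a},\qquad M=\frac{4k}{\varepsilon\eta^2},\qquad B=\theta^{\varepsilon}(M-k).$$
Let $x_i$ be the position of node $i$, and $g_i$ the charge of its last reached poll. Its *weight* is $w_i=\theta^{g_i}(1-a)^{x_i}$.

> **Protocol 1: BPMAC (Budgeted Polling MAC).** Before each slot, take a working copy of the nodes and their weights, and repeat the following $k$ times.
>
> 1. Let $\Phi$ be the total weight in the copy. For each node $v$ in the copy, let $\alpha_v$ be the total weight of the nodes in the copy that are more recent than $v$.
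> 2. Give the next poll to the least recent $v$ with $\Phi+b\alpha_v\le B$.
> 3. In the copy, delete $v$ and multiply the weights of all more recent nodes by $1-a$.

Thus each poll goes to the most neglected node whose answer the budget $B$ can absorb.

**Theorem 3.** *BPMAC is well defined. For every arrival sequence and every $t$,*
$$Q(t)\le C_\rho(t)+1+\frac{Nq+\eta^{-1}\ln M}{(1-\eta)^2}.$$

*Proof Sketch.* We show that the total weight never exceeds $M$. An answer is affordable by construction. Each failed poll multiplies the unused budget by at least $1/(1-q)$, until an unanswered slot is also affordable. This takes at most $k$ polls. The full proof is in Appendix B. ∎

**Corollary 4.** *Fix $k$ and $\rho\in(0,1)$. As $N\to\infty$, the least excess of a deterministic $k$-poll protocol is*
$$N\bigl(1-(1-\rho)^{1/k}\bigr)+O\bigl(\sqrt{N\log N}\bigr).$$
*Up to the same error, the least excess of a deterministic collision-free protocol with $k$ minislots lies between $N(1-\varepsilon^{1/(k+1)})$ and $N(1-\varepsilon^{1/k})$.*

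*Proof.* Take $\eta=\sqrt{(\ln N)/N}$ in Thm. 3, so that $q=1-\varepsilon^{1/k}+O(\eta)$. The lower bounds are the first two cases of Thm. 1. ∎

## IV. Protocol Design

### A. The Cost of Polling the Oldest Queues

The direct extension of the switching rule of [1] polls the $k$ least recent nodes, oldest first. This is a cyclic scan.

**Proposition 5.** *For $\rho\in(0,1)$, oldest-first polling with a standby list has excess at least $\dfrac{\rho(N-k)}{\rho+\varepsilon k}-2$.*

*Proof.* Let $n=\lfloor\rho(N-k)/(\rho+\varepsilon k)\rfloor$. We may assume $n\ge1$. Give each of $n$ consecutive nodes in the cycle a packet in slot $1$, and another in the slot after each of its deliveries. Then $Q\equiv n$. Each cycle has $n$ deliveries and $z=\lfloor(N-n)/k\rfloor$ wasted slots. The choice of $n$ gives $\rho z>\varepsilon n$, so $Z(s)\to\infty$. Now apply (3). ∎

For $k=9$ and $\rho=0.99$, this is about $0.92N$ for large $N$, while the optimum in Cor. 4 is about $0.40N$.

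### B. The QPMAC Protocol

BPMAC needs $\rho$ and real-valued weights. The next protocol needs only the recency order and the standby list. Let $m=\lceil N/k\rceil$, and add permanently empty dummy nodes so that there are $km$ in all.

> **Protocol 2: QPMAC (Quantile Polling MAC).** In every slot, poll the nodes in positions $m,2m,\dots,km$, in that order.

**Theorem 6.** *Under QPMAC, for every arrival sequence, every $t$ and every $\rho\in(0,1)$,*
$$Q(t)\le C_\rho(t)+m\Bigl(1+\ln\frac{2k}{1-\rho}\Bigr).$$

*Proof.* If $m=1$, no slot is wasted while a packet waits, so assume $m\ge2$. Here let $\theta=m/(m-1)$, so that $\ln\theta\ge1/m$. Define
$$f_t(x)=\min\{g_e(t):|S_e(t)|\ge x\},\qquad \Psi(t)=\sum_{x=1}^{km}\theta^{f_t(x)},$$
where $e$ ranges over polls reached before slot $t$. The function $f_t$ is nondecreasing.

Suppose slot $t$ reaches exactly the positions $m,\dots,jm$. Consider an unreached node that moves from position $x$ to $x'$, and let $e$ attain $f_t(x)$. The node remains in $S_e$, so $|S_e(t+1)|\ge x'$. If $x>jm$, the slot is answered by a member of $S_e$. Therefore
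$$f_{t+1}(x')\le f_t(x)-\varepsilon+\mathbf 1\{x<jm\}.$$
At the new position of a reached node, $f_{t+1}\le0$.

Split the positions into consecutive blocks of size $m$. In each of the first $j$ blocks, the largest term of $\Psi$ is removed. Apart from the common factor $\theta^{-\varepsilon}$, the other $m-1$ terms grow by a factor of at most $1+\frac1{m-1}$. The removed term pays for this growth, so
$$\Psi(t+1)\le\theta^{-\varepsilon}\Psi(t)+k .$$
Since $\Psi(1)=km$ and $1-\theta^{-\varepsilon}\ge\varepsilon/(2m)$, induction gives $\Psi(t)\le2km/\varepsilon$. Keeping only the last block, we obtain
$$f_t(km-m+1)\le m\ln(2k/\varepsilon). \tag{4}$$

Call a slot *deep* if it reaches position $km$. Every unanswered slot is deep. Let $t$ be a wasted slot. If fewer than $m-1$ deep slots precede it, then $G(t)\le m-1$, because $G$ rises only across wasted slots.

Otherwise, choose $s$ so that $[s,t)$ contains exactly $m-1$ deep slots, and let $e$ attain $f_s(km-m+1)$. From slot $s$ on, the first $k-1$ polls go to members of $S_e$, so only deep slots can raise $g_e$. Each deep slot adds a node to $S_e$ until it contains every node. So $S_e(t)$ contains every node, and (4) and Lemma 2 give
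$$G(t)\le m\ln(2k/\varepsilon)+m-1 .$$
Now apply (2). ∎

**Corollary 7.** *Suppose $k\to\infty$, $k=o(N)$, $\ln k=o(\ln\frac1\varepsilon)$ and $\ln\frac1\varepsilon=o(k)$. Over all deterministic protocols with $k$ minislots, with collisions and arbitrary headers allowed, the least excess is*
$$(1+o(1))\,\frac Nk\ln\frac1{1-\rho}.$$
*QPMAC attains it.*

*Proof.* Thm. 6 gives the upper bound. In the third case of Thm. 1, $N\varphi\sim\frac Nk\ln\frac1\varepsilon$. Moreover, $\ln(9N^2/\varepsilon)=O(\ln\frac Nk+\ln\frac1\varepsilon)=o(N\varphi)$. ∎

## V. Extending the Protocols

### A. Handling Markovian and Other Random Arrivals

Since QPMAC does not depend on $\rho$, it can also be compared with the full-speed scheduler.

**Corollary 8.** *Under QPMAC, for any random arrivals, any $t$ and any $\rho\in(0,1)$,*
$$\mathbb E Q(t)\le\mathbb E C_1(t)+1+m\Bigl(1+\ln\frac{2k\,(1+\mathbb E C_\rho(t))}{1-\rho}\Bigr).$$

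*Proof.* On each sample path, put $s=1/(1+C_\rho(t))$ and $\rho'=1-s\varepsilon$. By (1), $C_\rho(t)$ is convex in $\rho$, so
$$C_{\rho'}(t)\le sC_\rho(t)+(1-s)C_1(t)\le1+C_1(t).$$
Apply Thm. 6 with $\rho'$, and then Jensen's inequality. ∎

Burstiness, unequal rates and correlation enter the additive term only inside the logarithm. For stationary ergodic traffic with $\sup_t\mathbb EC_\rho(t)<\infty$, Little's theorem turns this into a bound on mean delay.

### B. Adding Contention and Removing the Header Bit

As in QZMAC, contention levels can follow the standby level. They are used only in slots that would otherwise be wasted. If contention leaves the list and the recency order unchanged, then (P), (2) and Lemma 2 still hold, and so do all our upper bounds.

The header bit can be removed by splitting each level in two and letting the sender's choice carry the bit. Nodes then only need to sense energy, at the cost of $2k+1$ minislots.

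### C. Using Shared Randomness

The traffic in Thm. 1 is tailored to the protocol. For fixed $k$, taking $\varepsilon=1/N$ there and using $C_1\le C_\rho$ shows that any deterministic protocol with $k$ minislots can be driven to $Q-C_1\ge(1-o(1))N$ within $3N^3+1$ slots. A random ordering of the nodes prevents this when $k$ is large.

Let $h$ be the largest power of two with $2h-1\le k$, and let $L=\lceil\frac12\log_2h\rceil$. Draw one uniformly random permutation of the nodes. For $0\le\ell\le L$, let $\Gamma_\ell$ consist of its first $\lceil N4^{-\ell}\rceil$ nodes, and let $\Gamma_{L+1}=\emptyset$. *Tier* $\ell$ is $\Gamma_\ell\setminus\Gamma_{\ell+1}$.

> **Protocol 3: TPMAC (Tiered Polling MAC).** Each tier has a cyclic order and a pointer. In every slot, for $\ell=0,\dots,L$ in turn, poll the next $h2^{-\ell}$ nodes of tier $\ell$, or the whole tier if it is smaller. Advance each pointer past the nodes that were reached.

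**Theorem 9.** *Fix an arrival sequence independently of the permutation, a horizon $T$, and $\delta\in(0,1)$. Under TPMAC, with probability at least $1-\delta$, for all $t\le T$,*
$$Q(t)\le C_1(t)+\frac{72N}{k}+3+L\Bigl(8+32\ln\frac{kT^2}{\delta}\Bigr).$$

*Proof Sketch.* The traffic cannot fill one tier without also feeding the later tiers. Those arrivals compensate for the slots that the earlier tiers fail to use. The full proof is in Appendix C. ∎

*Remark.* The order $N/k$ is necessary for any random choice of $k$-poll protocol. Feed one packet per slot to a uniformly random node. Until the first delivery the history is all idle, so at most $N/2$ nodes are polled along it in $\lfloor N/(2k)\rfloor$ slots. With probability at least $1/2$, all these slots are wasted, and $Q-C_1$ reaches $\lfloor N/(2k)\rfloor$.

## VI. Conclusion and Future Work

For fixed $k$ and $\rho$ and large $N$, deterministic scheduling with $k$ polls per slot costs $N(1-(1-\rho)^{1/k})$ packets in the worst case, to leading order. Our protocols spread their polls over the recency order and hold known packets in reserve. Open problems include closing the one-minislot gap in Cor. 4, finding the exact constant for fixed $k$ when collisions are allowed, and tolerating sensing errors.

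## VII. Appendix

### A. Proof of Thm. 1

Since $G(1)=0$, we may assume $N\varphi>2$. Define $p$ by
$$(1-p)^n=(1+1/N)\,\kappa\varepsilon ,$$
so that $\varphi-1/N\le p\le\varphi$. Let $T=\lceil N(N+1)/\varepsilon\rceil\le3N^2/\varepsilon$.

**The arrivals.** We decide arrivals only when the protocol's behavior depends on them. A *ticket* is issued to a node in some slot. Its value, $0$ or $1$, is the number of packets that the node receives in that slot. There are no other arrivals. A ticket is *open* until its value is set.

Every node is issued a ticket in slot $1$. A ticket expires at the end of the slot in which it is set to $0$ or its packet is delivered. The node is then issued a new open ticket in the next slot. Thus each node has exactly one current ticket.

We maintain the invariant that the common history is the same for all values of the open tickets. Consequently, a node is silent if its current ticket is $0$, and makes a known choice if it is $1$. Call the node a *candidate* for level $j$ if that choice is $j$.

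In each slot, take $n$ fresh independent Bernoulli($p$) coins and examine the levels in order.

1. If the level has no candidate, go to the next level.
2. If it has one candidate and that ticket is open, set the ticket by the next unused coin. On $0$, go to the next level. On $1$, the packet is delivered and the slot ends.
3. If it has one candidate and that ticket is already $1$, the packet is delivered and the slot ends.
4. If it has at least two candidates, choose two and give their tickets the value $1$. The slot ends in a collision.

If all levels are passed, the slot is idle. In each case the outcome and header do not depend on the tickets left open, so the invariant is preserved. After slot $T$, set all open tickets to $1$. The run just described is the protocol's run on the resulting arrivals.

The $n$ coins suffice. At most one is used per level, and a node with an open ticket could be empty, so a $k$-poll protocol uses at most $k$. Case 4 never occurs for a collision-free protocol, and $k$-poll protocols are collision-free.

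**The backlog stays large.** Fix $1\le u\le T$. Then $Q(u)$ is the sum of the values of the $N$ tickets current in slot $u$. Each is either set to $1$ outright or set by a coin. Whether a coin is applied to one of these tickets is decided before that coin is read. Hence $Q(u)$ stochastically dominates a Binomial$(N,p)$ variable.

The Chernoff bound gives $\mathbb P\{Q(u)<Np-y\}\le e^{-y^2/(2Np)}$. So, with probability at least $2/3$,
$$Q(u)\ge Np-\sqrt{2Np\ln(3T)}\qquad\text{for all }1\le u\le T. \tag{5}$$

**Many slots are wasted.** Call a slot *cold* if all its $n$ coins are $0$. The number of cold slots is binomial, with mean
$$(1+1/N)\kappa\varepsilon T\ge\kappa(\varepsilon T+N+1).$$
A binomial variable is at least the integer part of its mean with probability at least $1/2$ [10]. With that probability there are at least $\kappa(\varepsilon T+N)$ cold slots.

A cold slot is either wasted or delivers a packet by case 3. Case 3 requires a ticket set in an earlier collision. Each collision is itself a wasted slot and sets at most two tickets. So the number of cold slots is at most $\kappa$ times the number of wasted slots, and hence $Z(T)\ge N$.

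Both events hold with probability at least $1/6$. Fix an outcome in which they do. The theorem follows from (3) and (5). ∎

### B. Proof of Thm. 3

Since $a+b=\eta$, we have $\theta\ge1+\eta$. Hence $\theta^\varepsilon\ge1+y$, where $y=\varepsilon\eta(1-\eta/2)\le1$. Using $2k=\varepsilon\eta^2M/2$,
$$B-M\ge yM-2k=\varepsilon\eta(1-\eta)M=b(1-q)^{k-1}M. \tag{6}$$

We prove by induction that $\sum_iw_i\le M$ at the start of every slot. Initially all charges are zero. Also $q\ge1-(1-\eta)^{1/k}\ge\eta/k$. So the initial sum is at most $1/a\le k/\eta^2\le M$.

Assume the bound at the start of a slot. Let $\Phi_j$ be the total weight in the working copy after $j$ polls are chosen. Then
$$B>M\ge\Phi_0\ge\Phi_1\ge\cdots .$$
The most recent node in the copy has $\alpha_v=0$, so Step 2 always finds a node.

We claim that, after the slot, the unreached nodes have total weight at most $\theta^{-\varepsilon}B$. The weight of an unreached node changes by the following factors:

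- $\theta^{-\varepsilon}$ in every case;
- $1-a$ for each less recent node that is reached, since its position then increases by one;
- $\theta$ if the slot is unanswered or is answered by a less recent node.

*Case 1: poll $j$ is answered by $v$.* Take $\alpha_v$ and $w_v$ from the copy at the moment $v$ is chosen. Since $\theta(1-a)=1+b$, the total in question is
$$\theta^{-\varepsilon}(\Phi_{j-1}-w_v+b\alpha_v).$$
By Step 2 this is at most $\theta^{-\varepsilon}B$.

*Case 2: the slot is unanswered.* The total is $\theta^{-\varepsilon}\theta\Phi_k$. We first show that, in some round, Step 2 chooses the least recent node in the copy.

Suppose not, and put $d_j=B-\Phi_j$. In round $j$, the node just behind the chosen $v$ fails the test, so $b(\alpha_v+w_v)>d_{j-1}$. Therefore
$$d_j=d_{j-1}+a\alpha_v+w_v\ge d_{j-1}+a(\alpha_v+w_v)\ge\Bigl(1+\frac ab\Bigr)d_{j-1}=\frac{d_{j-1}}{1-q}.$$
In round $k$ we then have
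$$bM\ge b(\alpha_v+w_v)>d_{k-1}\ge(1-q)^{-(k-1)}(B-M),$$
which contradicts (6).

So the least recent node $v$ in the copy is chosen in some round $j$. Then $\Phi_j=(1-a)\alpha_v$, and
$$\theta\Phi_k\le\theta\Phi_j=(1+b)\alpha_v\le\Phi_{j-1}+b\alpha_v\le B.$$
This proves the claim.

At most $k$ nodes are reached. Each now has charge zero, and so weight at most $1$. The new total is at most $\theta^{-\varepsilon}B+k=M$, which completes the induction.

The node in position $N$ therefore has a charge $g$ with $\theta^g(1-a)^N\le M$. Since $-\ln(1-a)\le\eta q/(1-\eta)$ and $\ln\theta\ge\eta(1-\eta)$,
$$g\le\frac{Nq+\eta^{-1}\ln M}{(1-\eta)^2}.$$
For this node's last reached poll $e$, the set $S_e$ contains every node. Lemma 2 and (2) complete the proof. ∎

### C. Proof of Thm. 9

Here $\rho=1$ and $C=C_1$. For $1\le u<t$,
$$C(t)\ge C(u)+A(u,t]-(t-u). \tag{7}$$
Put
$$m_\ell=\lceil N2^{-\ell}/h\rceil,\qquad \beta_\ell=8m_\ell+32\ln(kT^2/\delta).$$
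Let $F_\ell[u,t)$ count the slots in $[u,t)$ in which no poll of tiers $0,\dots,\ell$ is answered. Each such slot reaches all the polls of tier $\ell$. So $F_\ell[u,t)\ge m_\ell$ implies that every node of tier $\ell$ is reached in $[u,t)$.

**A good permutation.** Let $U(u,t]$ be the set of nodes that receive a packet in $(u,t]$. We require that, for all $\ell<L$ and $1\le u<t\le T$,
$$|U(u,t]\cap\Gamma_\ell|\ge\beta_\ell\ \Longrightarrow\ |U(u,t]\cap\Gamma_{\ell+1}|\ge m_\ell. \tag{8}$$
Given $\Gamma_\ell$, the set $\Gamma_{\ell+1}$ is a uniformly random subset of fixed size at least $|\Gamma_\ell|/4$. If the first count in (8) is $n\ge\beta_\ell$, the second is hypergeometric with $n$ draws and mean at least $n/4$.

By Hoeffding's inequality for sampling without replacement [11], such a variable falls $n/8$ or more below its mean with probability at most $e^{-n/32}$. Since $m_\ell\le n/8$ and $L\le k$, a union bound gives (8) with probability at least $1-\delta$. Assume (8) from now on.

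**Few nodes are hidden.** Let $X_\ell(t)$ count the hidden nodes of tiers $0,\dots,\ell$ in slot $t$. Put $Y_\ell=X_\ell-C$ and $y_\ell=\beta_0+\dots+\beta_\ell$, with $X_{-1}=0$ and $y_{-1}=0$. We show by induction on $\ell<L$ that $Y_\ell(t)\le y_\ell$ for all $t\le T$. The case $\ell=-1$ is trivial.

Each answer removes a hidden node, and a node becomes hidden only through an arrival. Arrivals to $\Gamma_{\ell+1}$ count in (7) but cannot increase $X_\ell$. Hence
$$Y_\ell(t)\le Y_\ell(u)+F_\ell[u,t)-|U(u,t]\cap\Gamma_{\ell+1}|. \tag{9}$$

Suppose $t\le T$ is the first slot with $Y_\ell(t)>y_\ell$. Since $Y_\ell(1)\le0$, (9) gives $F_\ell[1,t)>y_\ell\ge m_\ell$. Choose $u$ with $F_\ell[u,t)=m_\ell$. As $Y_\ell(u)<Y_\ell(t)$, (9) gives $|U(u,t]\cap\Gamma_{\ell+1}|<m_\ell$. Then (8) gives $|U(u,t]\cap\Gamma_\ell|<\beta_\ell$.

All of tier $\ell$ was reached in $[u,t)$, so by (P) its hidden nodes in slot $t$ lie in $U(u,t]$. Thus
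$$Y_\ell(t)\le Y_{\ell-1}(t)+\beta_\ell\le y_\ell ,$$
a contradiction.

The last tier has at most $m_0$ nodes. So the total number $X(t)$ of hidden nodes satisfies
$$X(t)-C(t)\le y_{L-1}+m_0\qquad(t\le T). \tag{10}$$

**From nodes to packets.** Let $t\le T$ be a wasted slot. If fewer than $m_0$ unanswered slots precede it, then $G(t)\le m_0$.

Otherwise, let $u$ be the $m_0$-th last unanswered slot before $t$. Every node is reached in $[u,t)$, so every packet present in slot $t$ arrived after slot $u$. The interval $[u,t)$ contains $t-u-m_0$ answers. By (P), an answer can deliver a packet that arrived by slot $u$ only if its sender was hidden in slot $u$ and has not answered since. There are at most $X(u)$ such answers. Hence
$$Q(t)\le A(u,t]-(t-u-m_0)+X(u).$$
By (7) and (10),
$$G(t)\le m_0+X(u)-C(u)\le y_{L-1}+2m_0 .$$
Finally, apply (2), together with $h>k/4$, $m_0\le N/h+1$ and $\sum_{\ell<L}m_\ell\le2N/h+L$. ∎
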